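\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\UC}{\mathrm{UC}}

\title{\textbf{The KP Equation for the Baik--Rains Distribution Itself\\ and for Gibbsian Initial Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-point distribution of the KPZ fixed point with deterministic initial data is a tau function of the Kadomtsev--Petviashvili (KP) equation. For stationary data, Zhang proved this for the anti-derivative of the Baik--Rains distribution. We prove that the Baik--Rains distribution itself is a tau function, as is every linear combination of the two. We obtain the same one-point equation for a class of random data built from non-intersecting Brownian bridges under a linear growth condition. The reason is that, for such bridges, averaging over the data commutes with the Fredholm determinant. For stationary data we also show that the anti-derivative of each multipoint distribution, taken along a common shift of the heights, is a scalar KP tau function. Finally, if the stationary data are multiplied by $\sigma\ge0$, the one-point equation holds only for $\sigma=0$ and $\sigma=1$.
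\end{abstract}

\section{Introduction}

The KPZ universality class takes its name from the equation
\[
\partial_th=\lambda(\partial_xh)^2+\nu\partial_x^2h+\eta,
\]
where $\eta$ is space-time white noise. After centering, the rescaled heights $\epsilon^{1/2}h(\epsilon^{-3/2}t,\epsilon^{-1}x)$ of models in the class are expected, and in several cases known, to converge to the KPZ fixed point $\fh(t,x)$ of \cite{MQR}. The limit remembers the initial profile. Profiles lie in the space $\UC$ of upper semicontinuous $h:\R\to[-\infty,\infty)$ with
\[
m(h):=\max\Big\{1,\ \sup_y\frac{h(y)}{1+|y|}\Big\}<\infty .
\]
If $\mathcal A_2$ is the Airy$_2$ process, the distribution function of $\fh(t,x)$ started from $h$ is \cite[Theorem 4.18]{MQR}
\begin{equation}\label{var}
F_h(t,x,r)=\PP\big(\sup\nolimits_y\{h(y)+\xi_{t,x}(y)\}\le r\big),\qquad
\xi_{t,x}(y)=t^{1/3}\mathcal A_2\big(t^{-2/3}(y-x)\big)-\frac{(y-x)^2}{t}.
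\end{equation}
Quastel and Remenik \cite{QR} proved that for deterministic $h$ the function $\phi=\partial_r^2\log F_h$ solves the KP equation
\begin{equation}\label{kp}
\partial_t\phi+\phi\,\partial_r\phi+\tfrac1{12}\partial_r^3\phi+\tfrac14\partial_r^{-1}\partial_x^2\phi=0 .
\end{equation}
We call a smooth function $F$ on $(0,\infty)\times\R^2$ a \emph{tau function} if
\begin{equation}\label{hirota}
FF_{tr}-F_tF_r+\tfrac1{12}FF_{rrrr}-\tfrac13F_rF_{rrr}+\tfrac14F_{rr}^2+\tfrac14FF_{xx}-\tfrac14F_x^2=0 .
\end{equation}
Where $F\ne0$, this says that $W=\log|F|$ satisfies
\begin{equation}\label{pot}
12W_{tr}+6W_{rr}^2+W_{rrrr}+3W_{xx}=0 .
\end{equation}
Hence $\phi=W_{rr}$ solves \eqref{kp}, with $\partial_r^{-1}\phi=W_r$.

\begin{example}[Tracy--Widom distributions \cite{QR}]
The narrow wedge, equal to $0$ at the origin and $-\infty$ elsewhere, gives the tau function $F_{\rm GUE}(t^{-1/3}r+t^{-4/3}x^2)$. The flat profile $h\equiv0$ gives $F_{\rm GOE}(4^{1/3}t^{-1/3}r)$.
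\end{example}

The third basic initial condition is random. For a random profile $h$, independent of the dynamics, the distribution function is $\E F_h$. Since \eqref{hirota} is nonlinear, it need not survive the average. All Brownian motions and bridges below have diffusion coefficient $2$, with transition density $p_s(u)=(4\pi s)^{-1/2}e^{-u^2/4s}$. We write $B$ for a two-sided Brownian motion with $B(0)=0$, and $y_\pm=\max\{\pm y,0\}$.

\begin{definition}
The Baik--Rains distribution \cite{BR} with parameter $\tau\in\R$ is $F^{\rm BR}_\tau(r)=\E F_B(1,\tau,r)$. By scaling, $\E F_B(t,x,r)=F^{\rm BR}_{t^{-2/3}x}(t^{-1/3}r)$.
\end{definition}

The explicit formula for this distribution has the form
\[
F^{\rm BR}_\tau(r)=\partial_r\big(g(r+\tau^2,\tau/2)\,F_{\rm GUE}(r+\tau^2)\big);
\]
we recall it in Section \ref{s:multi}. Zhang \cite{Zh} proved that the expression under $\partial_r$, in the scaled variables, gives a solution of \eqref{kp}.

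Before that, Le Doussal \cite{LD} and Quastel and Remenik \cite[Section 2]{QR} had found \eqref{kp} for generating functions of the KPZ equation with certain random data. These are half-Brownian and spiked data, and two-sided Brownian data with unequal drifts after an independent random height has been added. The anti-derivative in \cite{Zh} is what remains of this added height. More recently, Rodriguez \cite{Ro1,Ro2} found bilinear equations for discrete models, and Quastel and Rodriguez \cite{QRo} represented solutions of \eqref{kp} with deterministic initial potentials as path integrals over the Airy line ensemble. We know of no earlier proof of \eqref{kp} for two-sided Brownian data without the added height. Our main result is that it can be removed.

\begin{theorem}\label{t:br}
Let $a,b\in\R$ and $h(y)=B(y)-2ay_--2by_+$. Put
\[
F=\E F_h,\qquad G(t,x,r)=\int_0^\infty e^{-(a+b)s}F(t,x,r-s)\,ds .
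\]
Then $c_1F+c_2G$ is a tau function for all $c_1,c_2\in\R$. In particular, $\phi=\partial_r^2\log F^{\rm BR}_{t^{-2/3}x}(t^{-1/3}r)$ solves the KP equation \eqref{kp}.
\end{theorem}

\begin{remark}
The theorem of \cite{Zh} is the case $a=b=c_1=0$. For $a+b>0$ there is a quick check on the statement, which we do not use. In that case $(a+b)G=\det(I-K)$ for the two-parameter Airy kernel $K$ of \cite{BP}, and $F=(\partial_r+a+b)G$. Since $\partial_rK$ has rank one, $(1+c\partial_r)\det(I-K)=\det(I-K-c\partial_rK)$. The kernel $K+c\partial_rK$ obeys the same linear equations as $K$, and these are what lead to KP in \cite{QR}.
\end{remark}

The statement about $F$ and the one-point theorem of \cite{QR} are two cases of a general fact.

\begin{definition}\label{d:gibbs}
Take an interval $[\ell,\ell']$, an upper semicontinuous $f:[\ell,\ell']\to[-\infty,\infty)$, an integer $k\ge0$, and numbers $u_1>\dots>u_k>f(\ell)$ and $v_1>\dots>v_k>f(\ell')$. Condition independent Brownian bridges $B_i$ from $(\ell,u_i)$ to $(\ell',v_i)$ on $B_1>\dots>B_k>f$. The curve $B_1$ (or $f$, if $k=0$), extended by $-\infty$, is a \emph{block}. An \emph{elementary profile} is the maximum of finitely many independent blocks whose intervals have disjoint interiors.

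For random elements of $\UC$, write $h_n\Rightarrow h$ if
\begin{enumerate}
\item $\sup_n\E\,m(h_n)^q<\infty$ for every $q$, and
\item $\sup(h_n+\xi)\to\sup(h+\xi)$ in law for every continuous $\xi$ with $\xi(y)/|y|\to-\infty$ as $|y|\to\infty$.
\end{enumerate}
We call $h$ \emph{Gibbsian} if $h_n\Rightarrow h$ for some elementary profiles $h_n$.
\end{definition}

\begin{theorem}\label{t:gibbs}
If $h$ is Gibbsian, then $\E F_h$ is a tau function. The following profiles are Gibbsian.
\begin{enumerate}
\item[(a)] Every deterministic $h\in\UC$.
\item[(b)] Brownian motion pinned on a nonempty closed set $Z\subset\R$. Here $h=f$ on $Z$, for a deterministic upper semicontinuous $f:Z\to\R$ with $f(y)\le C(1+|y|)$. The bounded gaps of $Z$ are filled with Brownian bridges joining the values of $f$. The unbounded gaps are filled with Brownian motions with arbitrary constant drifts, started from the values of $f$. All these pieces are independent.
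\item[(c)] The top curve of a line ensemble $\mathcal L_1>\mathcal L_2>\cdots$ on $\R$ with the Brownian Gibbs property \cite{CH}, provided that $m(\mathcal L_1)$ has all moments and $\bigcap_n\mathcal F_n$ is trivial. Here $\mathcal F_n$ is generated by the $\mathcal L_i(y)$ with $i>n$ or $|y|\ge n$.
\end{enumerate}
\end{theorem}

The theorem of \cite{Zh} also extends to several points. For general deterministic data, the multipoint equation of \cite{QR} is a matrix KP equation, which they reduce to the scalar one for the narrow wedge. For stationary data the anti-derivative satisfies the scalar equation.

\begin{theorem}\label{t:multi}
Let $\fh$ start from $B$, and fix $y_1<\dots<y_n$ and $s_1,\dots,s_n\in\R$. Then
\[
G(t,x,r)=\int_{-\infty}^r\PP\big(\fh(t,x+y_i)\le\rho+s_i\ \text{for }i=1,\dots,n\big)\,d\rho
\]
is a tau function.
\end{theorem}

Last, the diffusion coefficient cannot be changed. The data $\sigma B$ give the family of Chhita, Ferrari and Spohn \cite{CFS}, which passes through the GOE and Baik--Rains distributions. The KP equation singles out these two.

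\begin{theorem}\label{t:sigma}
Let $\sigma\ge0$ and $F=\E F_{\sigma B}$. Then $F$ is a tau function if and only if $\sigma\in\{0,1\}$. For other $\sigma$, the function $\phi=\partial_r^2\log F$ does not even satisfy
\begin{equation}\label{dkp}
\partial_r\big(\partial_t\phi+\phi\,\partial_r\phi+\tfrac1{12}\partial_r^3\phi\big)+\tfrac14\partial_x^2\phi=0 .
\end{equation}
\end{theorem}

We use two methods. The first gives Theorem \ref{t:gibbs} in Section \ref{s:gibbs} and Theorem \ref{t:br} in Section \ref{s:br}. The function $F_h$ is a Fredholm determinant built from Brownian paths that avoid $h$. If $h$ is one more such path, the Karlin--McGregor formula \cite{KM} shows that the average of each minor is the minor of the average. To sum over the minors, we approximate the Airy kernel by that of finitely many non-intersecting paths, as is done in \cite{BCR,QRo}. Adding a non-intersecting path also appears in \cite{QRo}, as a Darboux transformation used to evaluate solitons.

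The second method is a direct verification from the formula of \cite{BFP}, and gives Theorem \ref{t:multi} in Section \ref{s:multi}. It rests on a rank-one property like the one noted for the narrow wedge in \cite[Section 1.4]{QR}. Section \ref{s:sigma} proves Theorem \ref{t:sigma}.

\section{Proof of Theorem \ref{t:gibbs}}\label{s:gibbs}

The algebraic input is the classical Gram determinant solution of KP \cite{Na,Po}, which we prove in the form we need. Primes on functions denote $\partial_r$, and $\alpha\otimes\beta$ is the operator $f\mapsto\langle\beta,f\rangle\alpha$. Constants $c,C>0$ may change from line to line.

\begin{lemma}\label{l:gram}
Let $\cH$ be a real Hilbert space. Let $\alpha\in\cH$, $\beta\in\cH^*$ and the trace class operator $M-I$ depend smoothly on $(t,x,r)$, with
\begin{equation}\label{lin}
\alpha_x=\alpha'',\quad\beta_x=-\beta'',\quad\alpha_t=-\tfrac13\alpha''',\quad\beta_t=-\tfrac13\beta''',\quad M'=\alpha\otimes\beta .
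\end{equation}
Suppose that, as $r\to+\infty$, $\alpha$ and $\beta$ stay bounded while $\alpha',\alpha'',\beta',\beta'',M_x,M_t$ tend to $0$. Then $\det M$ is a tau function.
\end{lemma}

\begin{proof}
We have
\[
M_x=\alpha'\otimes\beta-\alpha\otimes\beta',\qquad
M_t=-\tfrac13(\alpha''\otimes\beta-\alpha'\otimes\beta'+\alpha\otimes\beta''),
\]
because in each identity both sides have the same $r$-derivative and vanish at $r=+\infty$. Where $\det M\ne0$, put $W=\log|\det M|$ and $S_{ij}=\langle\partial_r^j\beta,M^{-1}\partial_r^i\alpha\rangle$. Then $W_r=S_{00}$, $W_x=S_{10}-S_{01}$, and
\[
\partial_rS_{ij}=S_{i+1,j}+S_{i,j+1}-S_{i0}S_{0j},\qquad
\partial_xS_{ij}=S_{i+2,j}-S_{i,j+2}-S_{i0}S_{1j}+S_{i1}S_{0j}.
\]
Write $s=S_{00}$, $p=S_{10}$, $q=S_{01}$, $X=S_{30}+S_{03}$, $Y=S_{21}+S_{12}$ and $Z=S_{20}+S_{02}$. These rules and the formula for $M_t$ give
\begin{align*}
W_{rr}&=p+q-s^2,\qquad W_{tr}=-\tfrac13(X-sZ+pq),\qquad W_{xx}=X-Y+2sS_{11}-p^2-q^2,\\
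W_{rrrr}&=X+3Y-4sZ-6sS_{11}-2pq-3(p+q)^2+12s^2(p+q)-6s^4 .
\end{align*}
Substitution gives \eqref{pot}. So \eqref{hirota} holds where $\det M\neq0$. It holds trivially in the interior of the zero set, and hence everywhere by continuity.
\end{proof}

Next we recall the determinantal formula for $F_h$. Let
\[
A_{t,x}(u)=\frac1{2\pi i}\int e^{tz^3/3+xz^2-uz}\,dz=t^{-1/3}e^{\frac{2x^3}{3t^2}+\frac{xu}t}\,\mathrm{Ai}(t^{-1/3}u+t^{-4/3}x^2),
\]
where the contour consists of the rays $z=1+se^{\pm i\pi/3}$, $s\ge0$, oriented upward. It can be moved to $\kappa+i\R$ if $t\kappa+x>0$. Note that $\partial_xA=\partial_u^2A$ and $\partial_tA=-\frac13\partial_u^3A$. On the rays, $z^3=-s^3+O(1+s^2)$. So for fixed $t_0>0$ and complex $t,x,u$ with $|t-t_0|\le t_0/2$ and $|\Im u|\le4$,
\begin{equation}\label{Abound}
|A_{t,x}(u)|\le\exp\big(C(1+|x|^3+(\Re u)_-^{3/2})-\Re u\big).
\end{equation}
By Cauchy's estimates, all derivatives obey such a bound at real points.

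Say that $h$ is supported in $[-L,L]$ if it equals $-\infty$ outside this interval; we always take $L\ge1$. For such $h$, let $\Theta_h(\lambda,\mu)$ be $p_{2L}(\lambda-\mu)$ times the probability that a Brownian bridge from $(-L,\lambda)$ to $(L,\mu)$ stays strictly above $h$. Let $H_h(\lambda,\mu)=p_{2L}(\lambda-\mu)-\Theta_h(\lambda,\mu)$.

\begin{theorem}[{\cite[Section 4.1]{MQR}; see also \cite[Section 3.1]{QR}}]\label{t:mqr}
If $h\in\UC$ is supported in $[-L,L]$, then $F_h=\det(I-K[H_h])_{L^2(0,\infty)}$, where
\[
K[H](u,v)=\iint_{\R^2}A_{t,-L-x}(u+r-\lambda)\,H(\lambda,\mu)\,A_{t,x-L}(v+r-\mu)\,d\lambda\,d\mu .
\]
\end{theorem}

Put $h^*=(\sup h)_+$. By the reflection principle, the bridge reaches $(-\infty,h^*]$ with probability $e^{-(\lambda-h^*)_+(\mu-h^*)_+/2L}$. Hence, for $0<c\le1/(16L)$,
\begin{equation}\label{Hbound}
0\le H_h(\lambda,\mu)\le e^{-[(\lambda-h^*)_+^2+(\mu-h^*)_+^2]/8L}\le e^{4c(h^*)^2}e^{-c(\lambda_+^2+\mu_+^2)} .
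\end{equation}
Call a real measurable kernel \emph{tame} if $|H(\lambda,\mu)|\le Ce^{-c(\lambda_+^2+\mu_+^2)}$ for some $c,C>0$. Define
\begin{gather*}
\cK(\mu,\lambda)=\int_r^\infty A_{t,x-L}(s-\mu)A_{t,-L-x}(s-\lambda)\,ds,\\
D(H,\cK)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{\R^n}\det[(H\cK)(\lambda_i,\lambda_j)]_{i,j=1}^n\,d\lambda,
\end{gather*}
where $H\cK$ is the composition of the kernels.

\begin{lemma}\label{l:tame}
If $H$ is tame, then $\det(I-K[H])=D(H,\cK)$, and this is a tau function.
\end{lemma}

\begin{proof}
Let $\cH=L^2(\R,e^{\lambda+c\lambda_+^2}d\lambda)$, paired with its dual by $\langle\beta,f\rangle=\int\beta f\,d\lambda$. Put
\[
\alpha(\lambda)=\int H(\lambda,\mu)A_{t,x-L}(r-\mu)\,d\mu,\qquad\beta(\lambda)=A_{t,-L-x}(r-\lambda).
\]
By \eqref{Abound}, $\alpha\in\cH$ and $\beta\in\cH^*$ are smooth in $(t,x,r)$. They and their derivatives have norm $O(e^{-r})$ as $r\to+\infty$, locally uniformly in $(t,x)$. The kernel $K[H](u,v)$ is the pairing of $\beta$ at $r+u$ with $\alpha$ at $r+v$, so $K[H]$ is a product of two Hilbert--Schmidt operators. Exchanging the factors gives $\det(I-K[H])=\det M$ with $M=I-\int_r^\infty\alpha\otimes\beta$. The operator $I-M$ has kernel $H\cK$, so $D(H,\cK)$ is the Fredholm series of $\det M$. Lemma \ref{l:gram} applies to $M$.
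\end{proof}

We now average over $h$. We use the Karlin--McGregor formula \cite{KM} for Brownian motion killed on the hypograph of $h$. For $\lambda_1<\dots<\lambda_n$ and $\mu_1<\dots<\mu_n$, it says that $\det[\Theta_h(\lambda_i,\mu_j)]$ is the weight of $n$ non-intersecting paths above $h$. This weight is $\prod_ip_{2L}(\lambda_i-\mu_i)$ times the probability that independent bridges from $\lambda_i$ to $\mu_i$ avoid each other and stay above $h$. In particular,
\begin{equation}\label{km}
0\le\det[\Theta_h(\lambda_i,\mu_j)]\le\det[p_{2L}(\lambda_i-\mu_j)] .
\end{equation}

Call a random profile $h$ supported in $[-L,L]$ \emph{determinantal} if $\E e^{c(h^*)^2}<\infty$ for some $c>0$ and
\begin{equation}\label{minors}
\E\det[\Theta_h(\lambda_i,\mu_j)]_{i,j=1}^n=\det[\E\Theta_h(\lambda_i,\mu_j)]_{i,j=1}^n\qquad\text{for all }n\text{ and }\lambda,\mu\in\R^n .
\end{equation}

\begin{lemma}\label{l:elem}
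Elementary profiles are determinantal.
\end{lemma}

\begin{proof}
The bridges in a block are conditioned on an event of positive probability, so $h^*$ has a Gaussian tail.

We first prove \eqref{minors} for one block, with $\Theta$ defined on its own interval. The case $k=0$ is trivial. For $k\ge1$, both sides vanish unless all $\lambda_i>u_1$ and all $\mu_j>v_1$, and by antisymmetry we may assume that the points are ordered. Given $B_1$, the determinant on the left is the weight of $n$ non-intersecting paths above $B_1$. Its mean is therefore the weight of $n+k$ non-intersecting paths above $f$, divided by the weight of $k$ such paths. In block matrix notation, this ratio is
\begin{equation}\label{schur}
\frac{1}{\det\Theta_f(u,v)}\det\begin{pmatrix}\Theta_f(\lambda,\mu)&\Theta_f(\lambda,v)\\ \Theta_f(u,\mu)&\Theta_f(u,v)\end{pmatrix}
=\det\big[\Theta_f(\lambda_i,\mu_j)-\Theta_f(\lambda_i,v)\Theta_f(u,v)^{-1}\Theta_f(u,\mu_j)\big]_{i,j=1}^n .
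\end{equation}
The case $n=1$ identifies the entries on the right as $\E\Theta_{B_1}(\lambda_i,\mu_j)$. This proves \eqref{minors} for a block.

For an elementary profile, fill the rest of $[-L,L]$ with blocks equal to $-\infty$. By the Markov property, $\Theta_h$ is the composition of the independent kernels of the blocks. The Cauchy--Binet formula and Tonelli's theorem give \eqref{minors}.
\end{proof}

\begin{lemma}\label{l:avg}
If $h$ is determinantal, then $\E F_h=\det(I-K[\E H_h])$. In particular, $\E F_h$ is a tau function.
\end{lemma}

\begin{proof}
By \eqref{Hbound}, $H_h$ and $\E H_h$ are tame. Hadamard's bound on the Fredholm series is too weak to justify averaging term by term. We therefore approximate $\cK$ by finite rank kernels for which the determinant stays in $[0,1]$.

\emph{Step 1: the approximation.} Fix $(t,x,r)$. For large $N$ put $\epsilon=(t/N)^{1/3}$, $\kappa=4(L+|x|)/t$ and
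\[
\cE(z)=(1+\epsilon z)^Ne^{-N\epsilon z+N\epsilon^2z^2/2}.
\]
Then $\cE(z)\to e^{tz^3/3}$ locally uniformly as $N\to\infty$. Let $\Gamma$ be the positively oriented circle $|1+\epsilon\zeta|=1-\epsilon\kappa$. For $1\le k\le N$ define
\begin{align*}
\psi_k(\lambda)&=\frac1{2\pi i}\int_{\kappa+i\R}\frac{\cE(z)}{(1+\epsilon z)^k}\,e^{-(L+x)z^2+(\lambda-r)z}\,dz,\\
\psi_k^*(\mu)&=\frac\epsilon{2\pi i}\oint_\Gamma\frac{(1+\epsilon\zeta)^{k-1}}{\cE(\zeta)}\,e^{(x-L)\zeta^2-(\mu-r)\zeta}\,d\zeta,
\end{align*}
and let $\cK_N(\mu,\lambda)=\sum_k\psi_k^*(\mu)\psi_k(\lambda)$. The function $\psi_k$ is a Gaussian, independent of $k$, times a polynomial of degree $N-k$. The function $\psi_k^*$ is $e^{\mu/\epsilon}$ times a polynomial of degree $N-k$. By Laplace inversion,
\[
\iint\psi_k(\lambda)\,p_{2L}(\lambda-\mu)\,e^{-(\mu-r)\zeta}\,d\lambda\,d\mu=\frac{\cE(\zeta)}{(1+\epsilon\zeta)^{k}}\,e^{(L-x)\zeta^2}.
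\]
Hence $\langle\psi_k,p_{2L}*\psi_l^*\rangle=\frac\epsilon{2\pi i}\oint_\Gamma(1+\epsilon\zeta)^{l-k-1}d\zeta=\delta_{kl}$.

\emph{Step 2: averaging at finite $N$.} By this biorthogonality and the Cauchy--Binet formula,
\begin{equation}\label{finite}
D(H_h,\cK_N)=\det[\langle\psi_k,\Theta_h\psi_l^*\rangle]_{k,l=1}^N
=\iint\det[\psi_k(\lambda_i)]\,\det[\Theta_h(\lambda_i,\mu_j)]\,\det[\psi_l^*(\mu_j)]\,d\lambda\,d\mu,
\end{equation}
where $\lambda$ and $\mu$ range over increasing $N$-tuples. The same formula holds with $\E H_h$ and $\E\Theta_h$.

Each outer determinant is a constant times a positive function times a Vandermonde determinant, so their product has constant sign. With $p_{2L}$ in place of $\Theta_h$ the integral equals $1$. Thus the sign is positive, and \eqref{km}, \eqref{minors} and Tonelli's theorem give
\begin{equation}\label{finiteavg}
0\le D(H_h,\cK_N)\le1,\qquad\E D(H_h,\cK_N)=D(\E H_h,\cK_N).
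\end{equation}

\emph{Step 3: the limit.} Sum the geometric series in $\cK_N$ and drop the term with no pole inside $\Gamma$. This gives
\[
\cK_N(\mu,\lambda)=\frac1{(2\pi i)^2}\int_{\kappa+i\R}dz\oint_\Gamma d\zeta\ \frac{\cE(z)}{\cE(\zeta)}\,
\frac{e^{-(L+x)z^2+(\lambda-r)z}\,e^{(x-L)\zeta^2-(\mu-r)\zeta}}{z-\zeta}.
\]
For $z=\kappa+iy$ and large $N$, the inequality $1+w\le e^w$ gives
\[
|\cE(z)|\le\cE(\kappa)\exp\Big(-\frac{ty^2}{2\epsilon}\big(1-(1+\epsilon\kappa)^{-2}\big)\Big)\le Ce^{-t\kappa y^2/2}.
\]
For $\zeta\in\Gamma$ write $\Re\zeta=-\kappa-s$ with $s\ge0$. Then $|\zeta+\kappa|^2\le2s/\epsilon$. Since $2\epsilon\Re\zeta+\epsilon^2|\zeta|^2$ is constant on $\Gamma$,
\[
|\cE(\zeta)|^{-1}=\cE(-\kappa)^{-1}e^{-t(2\kappa s+s^2)/\epsilon}\le Ce^{-t\kappa|\zeta+\kappa|^2-ts^2/\epsilon}.
\]
By the choice of $\kappa$, these Gaussian factors dominate $e^{-(L+x)z^2}$ and $e^{(x-L)\zeta^2}$. Also $|z-\zeta|\ge2\kappa$ and $(\mu-r)s-ts^2/\epsilon\le\epsilon(\mu-r)_+^2/4t$. Therefore
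\[
|\cK_N(\mu,\lambda)|\le C\exp\big(\kappa\lambda+\kappa\mu+\epsilon(\mu-r)_+^2/4t\big).
\]
As $N\to\infty$, the circle $\Gamma$ opens into the line $-\kappa+i\R$. Dominated convergence, with $(z-\zeta)^{-1}=\int_0^\infty e^{-u(z-\zeta)}du$, shows that $\cK_N\to\cK$ pointwise.

For tame $H$ it follows that $H\cK_N\to H\cK$ pointwise, and that $|(H\cK_N)(\lambda_1,\lambda_2)|\le Ce^{-c(\lambda_1)_+^2+\kappa\lambda_2}$ for all large $N$. By Hadamard's inequality, $D(H,\cK_N)\to D(H,\cK)$. Apply this to each $H_h$ and to $\E H_h$, and use bounded convergence in \eqref{finiteavg}. Theorem \ref{t:mqr} and Lemma \ref{l:tame} finish the proof.
\end{proof}

To pass to limits in \eqref{hirota}, we need derivative bounds that can be integrated over $h$.

\begin{lemma}\label{l:reg}
For every $h\in\UC$ the function $F_h$ is smooth. For each compact cube $Q\subset(0,\infty)\times\R^2$ and each $k$ there is a constant $C$, independent of $h$, such that $\|F_h\|_{C^k(Q)}\le C\,m(h)^{18k}$.
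\end{lemma}

\begin{proof}
We may assume that $Q$ has center $(t_0,x_0,r_0)$ and half-side $\rho$, with $8\rho\le\min\{1,t_0/2\}$. Let $\Omega\subset\mathbb C^3$ be the polydisc with the same center and radius $8\rho$. Write $m=m(h)$. For an integer $L\ge m$, let $h_L$ equal $h$ on $[-L,L]$ and $-\infty$ elsewhere. Then $h_L^*\le2L^2$, and $F_{h_L}\downarrow F_h$ as $L\to\infty$.

First we bound $F_{h_L}$ on $\Omega$. Let $v\ge0$, and let $u\in\mathbb C$ be within distance $2$ of $[0,\infty)$. By \eqref{Abound} and the middle bound in \eqref{Hbound}, the kernel $K=K[H_{h_L}]$ is holomorphic in $(t,x,r)$ and $u$, and
\[
|K(u,v)|\le Re^{-\Re u-v},\qquad R=e^{CL^3}.
\]
So the Fredholm series extends $F_{h_L}$ holomorphically to $\Omega$. On each interval $[j,j+1]$ with $0\le j<n$, replace $K$ by its Taylor polynomial in $u$ at $j$ of degree $n-1$. For $u>n$ replace it by $0$. The resulting operator has rank at most $n^2$ and is within $CR2^{-n}$ of $K$ in norm. Thus the singular values of $K$ satisfy $s_j\le CR2^{-\sqrt j}$, and on $\Omega$
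\begin{equation}\label{complex}
|F_{h_L}|\le\prod_j(1+s_j)\le e^{C(\log R)^3}\le e^{CL^9}.
\end{equation}

Next we bound the increments on $Q$. The process $\mathcal A_2$ is stationary, and $\PP(\sup_{[0,1]}\mathcal A_2>s)\le Ce^{-s}$, by \eqref{var} for flat data and the upper tail of $F_{\rm GOE}$. Choose $L_0=\lceil C_0m\rceil$ with $C_0$ large. For $L\ge L_0$ we then have, on $Q$,
\[
|F_{h_{L+1}}-F_{h_L}|\le\PP\Big(\sup_{L\le|y|\le L+1}\xi_{t,x}(y)>r-m(L+2)\Big)\le Ce^{-L}.
\]

Let $T$ be the Taylor polynomial of $U=F_{h_{L+1}}-F_{h_L}$ at the center of $Q$, of degree $d=\lceil C_1L^9\rceil$. If $C_1$ is large, \eqref{complex} gives $|U-T|\le e^{-L}$ on the polydisc of radius $2\rho$. By Cauchy's estimates, $\|U-T\|_{C^k(Q)}\le Ce^{-L}$. Markov's inequality for polynomials gives
\[
\|T\|_{C^k(Q)}\le Cd^{2k}\sup_Q|T|\le CL^{18k}e^{-L}.
\]
So the increments are summable in $C^k(Q)$, with sum bounded independently of $h$. The same argument applied to $U=F_{h_{L_0}}$, which lies in $[0,1]$ on $Q$, gives $\|F_{h_{L_0}}\|_{C^k(Q)}\le CL_0^{18k}$. Adding these bounds proves the lemma.
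\end{proof}

\begin{lemma}\label{l:lim}
If $h_n\Rightarrow h$, then $\E F_{h_n}\to\E F_h$ locally uniformly, together with all derivatives.
\end{lemma}

\begin{proof}
By Lemma \ref{l:reg} and the Arzel\`a--Ascoli theorem, the sequence $\E F_{h_n}$ is precompact in $C^\infty_{\rm loc}$. Almost surely $\xi_{t,x}$ is continuous and $\xi_{t,x}(y)/|y|\to-\infty$. Conditioning on it in \eqref{var} shows that $\E F_{h_n}(t,x,\cdot)$ converges to $\E F_h(t,x,\cdot)$ at the continuity points of the latter. By right continuity, every subsequential limit equals $\E F_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gibbs}]
Lemmas \ref{l:elem} and \ref{l:avg} give the first assertion for elementary profiles, and Lemma \ref{l:lim} extends it to Gibbsian ones. It remains to check the examples.

(a) The restrictions of $h$ to $[-n,n]$ are blocks with $k=0$, and they converge to $h$.

(b) Build all the pieces from the increments of one Brownian motion $B$. On a bounded gap, $h$ is then $B$ plus the linear interpolation of $f-B$. Enumerate the bounded gaps, and let $h_n=h$ on $Z\cap[-n,n]$ and on the closures of the first $n$ of them. On an unbounded gap $(z,\infty)$ put
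\[
h_n(y)=h(y)-\frac{y-z}n\big(B(z+n)-B(z)\big),\qquad z\le y\le z+n,
\]
which is a Brownian bridge with deterministic endpoints. Treat a gap $(-\infty,z)$ symmetrically, and put $h_n=-\infty$ elsewhere. Then $h_n$ is elementary.

The function $1+|y|$ is affine on all gaps except at most one. Hence $m(h_n)\le Cm(|B|)$, and the right side has all moments. This bound confines $\sup(h_n+\xi)$ to a random compact set independent of large $n$. Since $B(z\pm n)/n\to0$, we get $\sup(h_n+\xi)\to\sup(h+\xi)$ almost surely.

(c) By the Gibbs property, the law of $\mathcal L_1|_{[-n,n]}$ given $\mathcal F_n$ is that of a block, with $k=n$ and $f=\mathcal L_{n+1}$. Reverse martingale convergence and tail triviality give two almost sure statements. The conditional laws of $\mathcal L_1$ converge weakly on $C(\R)$ to its unconditional law, and $\sup_n\E[m(\mathcal L_1)^q\mid\mathcal F_n]<\infty$ for all integers $q\geq 1$. Fix an outcome for which all of this holds. The corresponding blocks $h_n$ satisfy the moment condition. Since $m(h_n)$ is tight, weak convergence on compact sets gives the convergence in law of $\sup(h_n+\xi)$. Thus $h_n\Rightarrow\mathcal L_1$.
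\end{proof}

\section{Proof of Theorem \ref{t:br}}\label{s:br}

We let the height at the origin be random, with an atom at $0$. For $L\ge1$ and $s\ge0$ define
\[
h^{L,s}(y)=h(y)+\Big(1-\frac{|y|}L\Big)s-\frac{|y|}LB(L\operatorname{sgn}y),\qquad|y|\le L,
\]
and $h^{L,s}=-\infty$ elsewhere. This profile consists of two independent Brownian bridges, from $(-L,\lambda_0)$ to $(0,s)$ and from $(0,s)$ to $(L,\mu_0)$, where $\lambda_0=-2aL$ and $\mu_0=-2bL$. Fix $\theta\ge0$ and put
\[
\nu(ds)=\theta\,\delta_0(ds)+\mathbf 1_{s>0}\,ds,\qquad q(\lambda,\mu)=\int p_L(\lambda-s)\,p_L(s-\mu)\,\nu(ds).
\]
Let $S$ be independent of $B$, with law
\[
\frac{p_L(\lambda_0-s)\,p_L(s-\mu_0)}{q(\lambda_0,\mu_0)}\,\nu(ds)\ \propto\ e^{-(a+b)s-s^2/2L}\,\nu(ds).
\]

We claim that $h^{L,S}$ is determinantal. Its maximum has a Gaussian tail. As in Lemma \ref{l:elem}, it suffices to check \eqref{minors} for $\lambda_0<\lambda_1<\dots<\lambda_n$ and $\mu_0<\mu_1<\dots<\mu_n$. The Karlin--McGregor formula on $[-L,0]$ and on $[0,L]$ shows that the left side of \eqref{minors} is
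\[
\frac1{q(\lambda_0,\mu_0)}\int_{w_0<\dots<w_n}\det[p_L(\lambda_i-w_j)]_{i,j=0}^n\,\det[p_L(w_i-\mu_j)]_{i,j=0}^n\ \nu(dw_0)\,dw_1\cdots dw_n .
\]
Here $w_i>0$ for $i\ge1$, so each $dw_i$ may be replaced by $\nu(dw_i)$. By Cauchy--Binet the expression equals $\det[q(\lambda_i,\mu_j)]_{i,j=0}^n/q(\lambda_0,\mu_0)$. Taking a Schur complement as in \eqref{schur} proves the claim.

Constant multiples of tau functions are tau functions. So by Lemma \ref{l:avg},
\[
T_L=\int e^{-(a+b)s-s^2/2L}\ \E F_{h^{L,s}}\ \nu(ds)
\]
is a tau function. We now let $L\to\infty$. We have $m(h^{L,s})\le C(s+m(|B|))$, and almost surely $h^{L,s}\to h+s$ locally uniformly. Thus $h^{L,s}\Rightarrow h+s$. By Lemma \ref{l:lim}, $\E F_{h^{L,s}}(t,x,r)\to F(t,x,r-s)$ in $C^\infty_{\rm loc}$ for each $s$.

To integrate in $s$, fix a compact cube $Q$. Since $h^{L,s}(0)=s$, formula \eqref{var} and the lower tail of $F_{\rm GUE}$ give, on $Q$,
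\[
0\le\E F_{h^{L,s}}\le F_{\rm GUE}\big(t^{-1/3}(r-s)+t^{-4/3}x^2\big)\le Ce^{-cs^3}.
\]
By Lemma \ref{l:reg}, each $C^k(Q)$ norm of this function is bounded by a polynomial in $s$, uniformly in $L$. The standard interpolation inequality
\begin{equation}\label{interp}
\|U\|_{C^k(Q)}\le C\,\|U\|_{C^0(Q)}^{1/2}\,\|U\|_{C^{2k}(Q)}^{1/2}
\end{equation}
then gives $\|\E F_{h^{L,s}}\|_{C^k(Q)}\le Ce^{-cs^3}$, uniformly in $L$. By dominated convergence, $T_L\to\theta F+G$ in $C^\infty_{\rm loc}$.

Hence $\theta F+G$ is a tau function for every $\theta\ge0$. The left side of \eqref{hirota}, evaluated at $c_1F+c_2G$, is a quadratic form in $(c_1,c_2)$. It vanishes at $(\theta,1)$ for all $\theta\ge0$, so it vanishes identically. \qed

\section{Direct Verification of Theorem \ref{t:multi}}\label{s:multi}

We write the multipoint formula as one determinant to which Lemma \ref{l:gram} applies. Let
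\[
\cH_0=\bigoplus_{i=1}^nL^2\big((0,\infty),e^{2(n+1-i)u}du\big),
\]
paired with its dual by $\sum_i\int_0^\infty du$. The constant function $\mathbf 1$ belongs to $\cH_0^*$. For $u,v>0$ put
\begin{gather*}
\alpha_i(u)=A_{t,x+y_i}(u+r+s_i),\qquad\beta_j(v)=A_{t,-x-y_j}(v+r+s_j),\qquad\gamma=1-\int_0^\infty\beta_1(v)\,dv,\\
V_{ij}(u,v)=\mathbf 1_{i>j}\,p_{y_i-y_j}(u+s_i-v-s_j),\qquad w_i(u)=\mathbf 1_{i\ge2}\int_{-\infty}^{s_1}p_{y_i-y_1}(u+s_i-z)\,dz .
\end{gather*}
The functions $\alpha,\beta,w$ and their derivatives decay faster than any exponential. After conjugation by the weights, the kernel of $V$ is smooth and decays exponentially with all its derivatives. So $V$ is trace class on $\cH_0$. Neither $V$ nor $w$ depends on $(t,x,r)$. On $\cH_0\oplus\R$ define
\begin{equation}\label{border}
M=\begin{pmatrix}T&\Phi\\ \Psi&\mathcal R\end{pmatrix}
=\begin{pmatrix}I+V-\int_r^\infty\alpha\otimes\beta&\quad w-\int_r^\infty\gamma\alpha\\[1mm]
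\mathbf 1-\int_r^\infty\beta&\quad r+s_1+\int_r^\infty(1-\gamma)\end{pmatrix},
\end{equation}
where the integrals are taken in the variable $r$.

\begin{theorem}[{\cite[Theorem 1.7]{BFP}, with the convergence of TASEP in \cite{MQR}}]\label{t:bfp}
The operator $T$ is invertible, and
\[
\PP\big(\fh(t,x+y_i)\le r+s_i\ \text{for all }i\big)=\partial_r\Big[\big(\mathcal R-\langle\Psi,T^{-1}\Phi\rangle\big)\det T\Big]=\partial_r\det M .
\]
\end{theorem}

To match this with (1.8)--(1.12) of \cite{BFP}, take $t=1$, positions $\tau_i=x+y_i$ and levels $r+s_i$. Let $e_i(z)=e^{2\tau_i^3/3+\tau_iz}$. Multiply their kernel at $((i,z_1),(j,z_2))$ by $e_i(z_1)/e_j(z_2)$, multiply their $\Phi_i$ by $e_i$, and divide their $\Psi_j$ by $e_j$. Then use the identity
\[
\int_\R A_{1,\tau_i}(z_1+\lambda)A_{1,-\tau_j}(z_2+\lambda)\,d\lambda=p_{\tau_i-\tau_j}(z_1-z_2),\qquad i>j,
\]
and shift the $i$th variable by $r+s_i$. This produces the four entries of \eqref{border}. General $t$ follows from the 1:2:3 scaling invariance and $A_{t,x}(u)=t^{-1/3}A_{1,t^{-2/3}x}(t^{-1/3}u)$.

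Differentiating \eqref{border} gives an operator of rank one:
\[
M'=\begin{pmatrix}\alpha\otimes\beta&\gamma\alpha\\ \beta&\gamma\end{pmatrix}=\begin{pmatrix}\alpha\\1\end{pmatrix}\otimes(\beta,\gamma).
\]
The vector $(\alpha,1)$ and the covector $(\beta,\gamma)$ satisfy the linear equations in \eqref{lin}, because constants do. They stay bounded as $r\to+\infty$, while their derivatives, $M_x$ and $M_t$ tend to $0$. By Lemma \ref{l:gram}, $\det M$ is a tau function.

By Theorem \ref{t:bfp}, $\det M-G$ does not depend on $r$. We show that it is zero by letting $r\to+\infty$. Since $V$ is strictly triangular, $\det(I+V)=1$, and
\[
\det M=r+s_1-\langle\mathbf 1,(I+V)^{-1}w\rangle+o(1).
\]
Start a Brownian motion $X$ at time $y_1$ from Lebesgue measure on $(-\infty,s_1]$. Then $w_i(u)$ is the density of $X(y_i)$ at $u+s_i$. Let $f_i(u)$ be this density restricted to the event that $i$ is the first index with $X(y_i)>s_i$. The Markov property gives $w=(I+V)f$. Put $\Delta=\max_i\{B(y_i)-B(y_1)-s_i\}$, so that $\Delta\ge-s_1$. Then
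\[
\langle\mathbf 1,f\rangle=\int_{-\infty}^{s_1}\PP(z+\Delta>0)\,dz=s_1+\E\Delta,
\]
and hence $\det M=r-\E\Delta+o(1)$.

On the other hand, the increments of $\fh(t,\cdot)$ have the same law as those of $B$ \cite[Theorem 4.5]{MQR}, and $F_0^{\rm BR}$ has mean zero \cite{BR}. Therefore $\E\fh(t,x+y_1)=0$, and
\[
G=\E\Big(r-\max_i\{\fh(t,x+y_i)-s_i\}\Big)_+=r-\E\Delta+o(1).
\]
Thus $G=\det M$. \qed

\section{Proof of Theorem \ref{t:sigma}}\label{s:sigma}

For $\sigma\in\{0,1\}$, $F$ is a tau function by Theorem \ref{t:gibbs}. Since \eqref{hirota} implies \eqref{dkp}, it suffices to assume that $\sigma>0$ and that \eqref{dkp} holds where $F>0$, and to deduce $\sigma=1$. Put
\[
\chi=\sup_y\{\sigma B(y)+\mathcal A_2(y)-y^2\},\qquad e(\sigma)=\E\chi .
\]
We will show that $F$ has a correction of size $e(\sigma)t^{1/3}$ at small times, which \eqref{dkp} does not allow. All estimates below are as $t\downarrow0$, uniformly for $x\in[1,2]$ and $r$ in compact sets.

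The variables $m(B)$, $m(\mathcal A_2)$ and $\mathcal A_2(0)$ have all moments. Hence so do $\chi$ and the largest absolute value of a maximizer. Let $\chi_t$ be the same supremum restricted to $|y|\le t^{-1/6}$. Then $\mathcal A_2(0)\le\chi_t\le\chi$, $\E\chi_t\to e(\sigma)$, and $\PP(\chi_t\ne\chi)=O(t^q)$ for every $q$.

Let $\tilde F$ be the distribution function of
\[
\sup_{|y-x|\le\sqrt t}\{\sigma B(y)+\xi_{t,x}(y)\}=\sigma B(x-\sqrt t)+Y .
\]
By Brownian scaling, $F-\tilde F=O(t^q)$ for every $q$. The variable $Y$ is independent of $B(x-\sqrt t)$. It is the sum of $\sigma(B(x)-B(x-\sqrt t))$ and a copy of $t^{1/3}\chi_t$, so
\[
\E Y=e(\sigma)t^{1/3}+o(t^{1/3}),\qquad\E Y^2=O(t^{1/2}).
\]
Let $\mathcal N$ be the standard normal distribution function, and let $F^0(x,r)=\mathcal N\big(r/(\sigma\sqrt{2x})\big)$. Then $\tilde F=\E F^0(x-\sqrt t,r-Y)$, and Taylor's formula gives, for every $k$,
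\begin{equation}\label{expand}
\partial_r^k\tilde F=\partial_r^kF^0-e(\sigma)t^{1/3}\partial_r^{k+1}F^0+o(t^{1/3}).
\end{equation}

We transfer this to $F$. By \eqref{var},
\[
F_h(t,x,r+t^{1/3}u)=F_{\hat h}(1,0,u),\qquad\hat h(y)=t^{-1/3}\big(h(x+t^{2/3}y)-r\big),
\]
and $m(\hat h)\le Ct^{-1/3}m(h)$. So by Lemma \ref{l:reg}, each $\partial_r^kF$ is bounded by a power of $1/t$. Applying \eqref{interp} in the variable $r$, we get $\partial_r^k(F-\tilde F)=O(t^q)$ for all $k$ and $q$. Thus \eqref{expand} holds for $F$ as well. In particular $F>0$ for small $t$, and with $W^0=\log F^0$,
\begin{equation}\label{expandphi}
\partial_r^k\phi=\partial_r^{k+2}W^0-e(\sigma)t^{1/3}\partial_r^{k+3}W^0+o(t^{1/3}).
\end{equation}

Multiply \eqref{dkp} by a test function $\vartheta(x)$ supported in $(1,2)$, integrate in $x$, and move $\partial_x^2$ onto $\vartheta$. By \eqref{expandphi}, $\partial_t\int\vartheta\,\partial_r\phi\,dx=O(1)$. Hence
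\[
\int\vartheta\,\big(\partial_r\phi-\partial_r^3W^0\big)\,dx=O(t).
\]
Comparing with \eqref{expandphi} for $k=1$, we find $e(\sigma)\,\partial_r^4W^0=0$ on $(1,2)\times\R$. Since $\log\mathcal N$ is not a polynomial, $e(\sigma)=0$.

It remains to find the zeros of $e$. This function is convex, as the mean of a supremum of affine functions of $\sigma$, and $e(1)=0$ by \cite{BR}. Let $y_0$ be the leftmost maximizer of $\mathcal A_2(y)-y^2$. Then $\E B(y_0)=0$ by independence, and with positive probability $y_0$ does not maximize $B(y)+\mathcal A_2(y)-y^2$. So $e(0)<e(1)=0$. By convexity, $e<0$ on $[0,1)$ and $e>0$ on $(1,\infty)$. Therefore $\sigma=1$. \qed

\end{document}
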